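# Optimal bounds for the distance to the first-order Edgeworth expansion under tail conditions on the characteristic function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case uniform distance between the distribution function of a standardized sum $S_n$ of independent variables with bounded average kurtosis and its first-order Edgeworth expansion. When the tails of the characteristic function of $S_n$ are bounded by $C_0|t|^{-p}$, the available bound is of order $n^{-p/2}+n^{-1}$. We show that the exact order is $n^{-(1+p)/2}+n^{-1}$, whether or not the summands are identically distributed. We also find the exact asymptotic constant, except at $p=1$ and, for non-identical summands, at $p=1/2$. For such summands, the constant jumps by a factor $\sqrt2$ as $p$ crosses $1/2$, and for $p>1$ it is about $0.0459$ times the kurtosis bound. The rates follow from a non-asymptotic inequality of Erdős–Turán type. For non-identical summands and large $n$, we construct examples that attain it for every nonincreasing tail bound, up to absolute constants in size and frequency scale. The constants in our remainder terms are not evaluated numerically.

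## 1 Introduction

An Edgeworth correction improves on the Gaussian approximation only if the statistic at hand is regular enough. For a fixed sample size, this raises a quantitative question: how much accuracy does a given amount of regularity guarantee? We answer it for sums of independent variables, with regularity measured by the decay of the characteristic function of the sum.

Let $X_1,\dots,X_n$ be independent and centered, with finite fourth moments. We scale the variances $\sigma_j^2$ so that $\sum_j\sigma_j^2=1$. Let $F$ and $f$ be the distribution function and characteristic function of $S_n:=\sum_jX_j$, and set
$$\lambda_{3,n}:=\sqrt n\sum_j\mathbb EX_j^3,\qquad K_{4,n}:=n\sum_j\mathbb EX_j^4,\qquad \widetilde K_{3,n}:=\sqrt n\sum_j\big(\mathbb E|X_j|^3+\sigma_j^2\,\mathbb E|X_j|\big).$$
With $\Phi$ and $\varphi$ the standard Gaussian distribution function and density, our object is
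$$\Delta_{n,\mathrm E}:=\sup_x|F(x)-G(x)|,\qquad G(x):=\Phi(x)+\frac{\lambda_{3,n}}{6\sqrt n}(1-x^2)\varphi(x).$$
We treat both identically distributed (*i.i.d.*) and not necessarily identically distributed (*i.n.i.d.*) summands.

Derumigny, Girard and Guyonvarch (2024), henceforth DGG, give explicit bounds on $\Delta_{n,\mathrm E}$. For bounded $K_{4,n}$, they obtain the rate $n^{-1/2}$ without any regularity. They then assume
$$|f(t)|\le C_0t^{-p}\quad\text{for all } t\ge a_n:=\min\Big(\frac{2\pi t_1^*\sqrt n}{\widetilde K_{3,n}},\frac{16\pi^3n^2}{\widetilde K_{3,n}^4}\Big),\tag{1}$$
where $t_1^*\approx0.64$ is a numerical constant, and obtain
$$\Delta_{n,\mathrm E}\le\frac{0.195K_{4,n}+0.038\lambda_{3,n}^2}{n}+O\big(n^{-p/2}+n^{-5/4}\big).\tag{2}$$
This beats the rate $n^{-1/2}$ only for $p>1$, and reaches $n^{-1}$ only for $p\ge2$.

Other results place conditions on the individual summands. In the *i.i.d.* case, Johnston (2023) assumes a density bounded below on an interval. For a fixed summand law, Bobkov (2018) relates polynomial rates to its characteristic function, up to logarithmic factors. Asymptotically best constants for the Gaussian approximation at the scale $n^{-1/2}$ are studied by Chistyakov (2002–2003) and Shevtsova (2012).

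The works closest to our method analyze the peaks of $|f|$ away from zero, an idea going back to Esseen (1945). Dolgopyat and Fernando (2023) do so for *i.i.d.* variables with finitely many atoms. Dolgopyat and Hafouta (2022) characterize the validity of local expansions for bounded integer-valued summands through $f$ and its derivatives at finitely many resonant points. Here the summands have only four moments and no arithmetic structure, so the peaks are not known in advance.

We determine how far (2) can be improved; see Table 1. Every $p>0$ improves on the rate $n^{-1/2}$, and the rate $n^{-1}$ begins at $p=1$. For $p>1$, the constant $0.195$ can be lowered to $0.0458\ldots$ and the skewness term dropped. To our knowledge, neither these rates nor these constants were known.

| Decay | DGG | Worst case, *i.i.d.* | Worst case, *i.n.i.d.* |
|---|---|---|---|
| $0<p<\frac12$ | $O(n^{-1/2})$ | $\sim\Gamma_p(K+3)\,n^{-(1+p)/2}$ | $\sim\Gamma_p(4K)\,n^{-(1+p)/2}$ |
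| $\frac12<p<1$ | $O(n^{-1/2})$ | $\sim\Gamma_p(K+3)\,n^{-(1+p)/2}$ | $\sim\sqrt2\,\Gamma_p(4K)\,n^{-(1+p)/2}$ |
| $p=1$ | $O(n^{-1/2})$ | $\asymp n^{-1}$ | $\asymp n^{-1}$ |
| $p>1$ | $O(n^{-\min(1,p/2)})$ | $\sim c^*(K)/n$ | $\sim(0.0458\ldots)K/n$ |

*Table 1: Largest value of $\Delta_{n,\mathrm E}$ under (1) and $K_{4,n}\le K$, for fixed $K>1$ and $n\to\infty$. The constants $\Gamma_p$ and $c^*$ are defined in Section 3.2.*

Section 2 presents the general upper bound and Section 3 its optimality. Section 4 discusses numerical values. The theorems are proved in Appendix A, using the examples of Appendix B and the lemmas of Appendix C.

**Additional notation.** $C$ and $c$ denote positive absolute constants that may change between occurrences, and $\zeta$ is Riemann's zeta function. We write
$$L:=\frac{K_{4,n}}n,\qquad L_\sigma:=\sum_j\sigma_j^4\in[1/n,L],\qquad\mu:=\sup_x|\varphi'''(x)|=0.5505\ldots$$

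## 2 Control of $\Delta_{n,\mathrm E}$ by the local maxima of $|f|$

**Assumption 1** (*i.n.i.d.* framework). The $X_j$ are independent and centered, $0<\mathbb EX_j^4<\infty$, and $\sum_j\sigma_j^2=1$.

**Assumption 2** (*i.i.d.* framework). Assumption 1 holds and the $X_j$ share one law, which may depend on $n$.

For $k\ge1$, let $m_k:=\max\{|f(t)|:ka_n\le t\le(k+1)a_n\}$.

**Theorem 1.** *Under Assumption 1, for all integers $n,M\ge1$,*
$$\Delta_{n,\mathrm E}\le\frac\mu{24}(L+L_\sigma)+\frac C{a_n}\Big(\frac1M+\sum_{k=1}^M\frac{m_k}k\Big)+CL^{6/5}.$$

**Remark 1.** Bounding $|f|$ by $m_k$ in the usual smoothing integral $\int|f(t)|\,dt/t$ gives $\sum_km_k/k$. Theorem 1 gains the factor $1/a_n$, of order $n^{-1/2}$ for bounded kurtosis. The reason is that each block of length $a_n$ contains essentially one peak of $|f|$, of bounded width. The bracket has the form of the Erdős–Turán (1948) bound for the discrepancy of a measure on the circle.

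**Corollary 2.** *Let Assumption 1 hold.*

1. *Under (1) with $p>0$, $\ \Delta_{n,\mathrm E}\le\frac\mu{12}L+C\zeta(1+p)C_0L^{(1+p)/2}+CL^{6/5}$.*
2. *If $S_n$ has a density of total variation $V$, then $\Delta_{n,\mathrm E}\le C(1+V)K_{4,n}/n$.*
3. *If $S_n$ is unimodal, then $\Delta_{n,\mathrm E}\le CK_{4,n}/n$.*
4. *Under Assumption 2, with $\kappa_n^n:=\sup_{t\ge a_n}|f(t)|$,*
$$\Delta_{n,\mathrm E}\le\frac{\mu(K_{4,n}+1)}{24n}+C\kappa_n^n\sqrt L\log(en)+CL^{6/5}.$$

In part 3, the individual summands need not be unimodal or continuous. Part 4 improves the term of order $\kappa_n^n\log n$ in the *i.i.d.* bound of DGG by a factor of order $n^{-1/2}$. The first example of Appendix B.2 shows that no higher power of $n$ can be gained.

## 3 Optimality under assumptions on the tails of $f$

Fix $K>1$ and a nonincreasing function $\omega:(0,\infty)\to[0,1]$. Let $D_n^{\rm inid}(K,\omega)$ be the supremum of $\Delta_{n,\mathrm E}$ over all $(X_j)_{j\le n}$ satisfying Assumption 1 and
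$$K_{4,n}\le K,\qquad|f(t)|\le\omega(t)\ \text{ for all }t\ge a_n.$$
Define $D_n^{\rm iid}(K,\omega)$ likewise under Assumption 2.

### 3.1 Arbitrary decay

Set
$$\mathcal E_\omega(a):=\frac1a\inf_{M\ge1}\Big(\frac1M+\sum_{k=1}^M\frac{\omega(ka)}k\Big).$$

**Theorem 3.** *For every $K>1$ there is $n_0(K)$ such that, for all $n\ge n_0(K)$ and all $\omega$ as above,*
$$c\Big\{\frac Kn+\mathcal E_\omega\big(7\sqrt{n/K}\big)\Big\}\le D_n^{\rm inid}(K,\omega)\le C\Big\{\frac Kn+\mathcal E_\omega\big(\sqrt{n/K}\big)\Big\}.$$
*In particular, $D_n^{\rm inid}(K,\omega)=O(1/n)$ if and only if $\omega(t)=O(1/t)$ as $t\to\infty$.*

### 3.2 Polynomial decay

For $y\in\mathbb R$, define
$$\psi_y(x):=4\int_0^1(1-u)^3\varphi'''(x-uy)\,du,\qquad\psi_*:=\varphi'''+\tfrac13\varphi^{(5)}.$$
Let $\mathcal F$ consist of $\psi_*$ and all the $\psi_y$. The constants of Table 1 are
$$\Gamma_p(u):=\sqrt{\frac2\pi}\,\zeta(1+p)\,C_0\Big(\frac{\sqrt u}{2\pi}\Big)^{1+p},\qquad c^*(K):=\frac1{24}\sup_{\psi\in\mathcal F}\big\|(K-1)\psi-2\varphi'''\big\|_\infty .$$

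**Theorem 4.** *Fix $K>1$, $C_0>0$ and $p>0$, and let $\omega(t)=\min(1,C_0t^{-p})$. As $n\to\infty$:*

1. *Both $D_n^{\rm iid}$ and $D_n^{\rm inid}$ are of exact order $n^{-(1+p)/2}+n^{-1}$.*
2. *If $p<1$, then $n^{(1+p)/2}D_n^{\rm iid}\to\Gamma_p(K+3)$, and*
$$n^{(1+p)/2}D_n^{\rm inid}\to\begin{cases}\Gamma_p(4K)&\text{if }0<p<1/2,\\ \sqrt2\,\Gamma_p(4K)&\text{if }1/2<p<1.\end{cases}$$
3. *If $p>1$, then $nD_n^{\rm iid}\to c^*(K)$ and $nD_n^{\rm inid}\to\mu K/12$.*

We do not determine the constants at $p=1$, nor the *i.n.i.d.* constant at $p=1/2$.

**Remark 2.** For *i.i.d.* summands, the relevant peaks of $f$ have the shape $c_0e^{-s^2/2}$. One atypical summand can turn this into $(c_0+c_1s)e^{-s^2/2}$. The kurtosis bound limits $|c_1|$ to about $n^{-1/4}$, while (1) limits the height of a peak to order $n^{-p/2}$. The linear term is thus negligible for $p<1/2$ and can be used freely for $p>1/2$. This causes the jump by $\sqrt2$.

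## 4 Practical considerations

DGG recommend the default value $K=9$, for which the first term of (2) is at least $1.755/n$. For $p>1$, the best possible leading term is about $0.413/n$ in the *i.n.i.d.* case. In the *i.i.d.* case, taking $y=0$ and $y\to\infty$, and using Lemma 8, gives
$$\frac\mu{24}\max(2,K-3)\le c^*(K)\le\frac\mu{24}(K+1),$$
so $0.137\le c^*(9)\le0.230$. Since we have not evaluated $C$, these values are targets for explicit bounds. They do not replace those of DGG at a given $n$.

Our *i.n.i.d.* examples have $\mathbb EX_j^3=0$ for every $j$. Assuming no skewness therefore improves none of the *i.n.i.d.* entries of Table 1.

## Appendix A. Proof of the main theorems

### A.1 Outline and smoothing inequality

Let $f_j$ be the characteristic function of $X_j$. Put $\alpha:=\sum_j\mathbb EX_j^3$, and let $g(t):=(1-i\alpha t^3/6)e^{-t^2/2}$ be the Fourier–Stieltjes transform of $G$. We have $\sigma_j\le L^{1/4}$ and $|\alpha|\le\sum_j\mathbb E|X_j|^3\le\sqrt L$.

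Since $\Delta_{n,\mathrm E}\le1+\sqrt L$, Theorem 1 and Corollary 2 are trivial unless $L$ is below a small absolute constant. We assume this throughout. From $\widetilde K_{3,n}/\sqrt n\le2\sqrt L$ we then get $a_n\ge L^{-1/2}$. Set
$$R:=\sqrt{8\log(1/L)},$$
and write $\widetilde O(L^\beta)$ for a quantity of modulus at most $CR^CL^\beta$.

The proofs split the frequencies into three parts.

- On $[0,4R]$, Lemma 8 identifies the contribution $Q(x)$ to $F(x)-G(x)$. It is of order $L$.
- Lemma 6 provides a spacing $\tau\ge\pi/\sqrt L$ and windows $W_k=[t_k-4R,t_k+4R]$, $k\ge1$. Lemma 7 describes $f$ on each window in terms of $\varepsilon_k:=\max_{W_k}|f|$.
- Elsewhere, $f$ is negligible.

**Lemma 5.** *Let $4R\le T\le2\tau/L$ and $W_k^T:=W_k\cap[0,T]$. For all $x$,*
$$|F(x)-G(x)-Q(x)|\le\frac1\pi\sum_k\Big|\int_{W_k^T}e^{-itx}f(t)\frac{dt}t\Big|+\frac CT\Big(1+\sum_k\int_{W_k^T}|f|\Big)+CL^{5/4}.$$

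*Proof.* Prawitz (1972) proved, for every distribution function and every $T>0$, that
$$F(x)\le\frac12+\mathrm{p.v.}\!\int_{-T}^Te^{-itx}\,\frac1T\Psi\Big(\frac tT\Big)f(t)\,dt,$$
where $\Psi(u)=\frac12(1-|u|)+\frac i2\{(1-|u|)\cot\pi u+\operatorname{sign}(u)/\pi\}$. The function $\Psi(u)-i/(2\pi u)$ is bounded on $[-1,1]$. Applying the inequality to $S_n$ and $-S_n$ gives
$$\Big|F(x)-\frac12-\frac1\pi\int_0^T\operatorname{Re}\big(ie^{-itx}f(t)\big)\frac{dt}t\Big|\le\frac CT\int_0^T|f|.$$
Also $G(x)=\frac12+\frac1\pi\int_0^\infty\operatorname{Re}(ie^{-itx}g(t))\,dt/t$, and the range $t>4R$ contributes $O(L^2)$ to this integral. Subtract, and use Lemma 8 on $[0,4R]$.

By Lemma 6, $|f(t)|\le e^{-t^2/8}$ on $[0,\tau/2]$, and $|f|\le L^4$ beyond $\tau/2$ outside the windows. Hence the complement of the windows contributes $O(L^3)$ to $\int_{4R}^T|f|\,dt/t$, and at most $C/T+L^4$ to $T^{-1}\int_0^T|f|$. ∎

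### A.2 Proof of Theorem 1

By the bound on $Q$ in Lemma 8, it suffices to prove
$$\|F-G-Q\|_\infty\le\frac C{a_n}\Big(\frac1M+\sum_{l=1}^M\frac{m_l}l\Big)+CL^{6/5}.\tag{3}$$
We may assume $M\le1/L$, since replacing a larger $M$ by $\lfloor1/L\rfloor$ costs $O(L^{3/2})$. Take $T=Ma_n$ in Lemma 5. Using $1/T\le1/t$ and (11), we get
$$\|F-G-Q\|_\infty\le\frac CT+\sum_{k:\,W_k^T\neq\emptyset}\frac{C\varepsilon_k+\widetilde O(L^{3/4})}{\min W_k}+CL^{5/4}.$$

Each window in the sum lies in $[a_n,(M+1)a_n]$. Assign to it an index $l\le M$ such that $[la_n,(l+1)a_n]$ contains a maximizer of $|f|$ on $W_k$. Then $\varepsilon_k\le m_l$ and $\min W_k\ge la_n/2$. Distinct windows are more than $a_n$ apart, so they receive distinct indices. The sum is thus at most $Ca_n^{-1}\sum_{l\le M}m_l/l+\widetilde O(L^{5/4})$, which proves (3). ∎

### A.3 Proof of Corollary 2

For part 1, use $m_k\le C_0(ka_n)^{-p}$ and let $M\to\infty$. Part 2 follows because $|f(t)|\le V/t$, by integration by parts. For part 4, take $M=n$ and note that $L_\sigma=1/n$.

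For part 3, fix $t>0$ and add to $S_n$ an independent uniform variable on $[-1/t,1/t]$. The convolution of a unimodal law with a log-concave density is unimodal (Ibragimov, 1956). The density of the new sum is
$$\tfrac t2\{F(x+1/t)-F(x-1/t)\}\le C+t\Delta_{n,\mathrm E},$$
so it has a version with total variation at most $2(C+t\Delta_{n,\mathrm E})$. Its Fourier transform at $t$ equals $f(t)\sin1$. Therefore $|f(t)|\le C(1/t+\Delta_{n,\mathrm E})$.

Theorem 1 with $M=\lceil a_n\rceil$ now gives
$$\Delta_{n,\mathrm E}\le CL+C\,\frac{\log(ea_n)}{a_n}\,\Delta_{n,\mathrm E}.$$
For small $L$, the last term is at most $\Delta_{n,\mathrm E}/2$. ∎

### A.4 Proof of Theorems 3 and 4

All lower bounds are proved in Appendix B. The upper bound of Theorem 3 follows from Theorem 1 and $a_n\ge\sqrt{n/K}$. Its last assertion follows from the two bounds, the inequality $\mathcal E_\omega(a)\ge\omega(a)/a$, and the monotonicity of $\omega$.

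Corollary 2 gives the upper bounds in part 1 of Theorem 4 and in the *i.n.i.d.* case of part 3. Two upper bounds remain.

**Part 3, *i.i.d.* case.** By (3), $\Delta_{n,\mathrm E}=\|Q\|_\infty+o(1/n)$ uniformly over the class. By (14), $24nQ+2\varphi'''$ is, up to $o(1)$, a mixture of elements of $\mathcal F$ with total weight $K_{4,n}-1\le K-1$. For each $x$, $\psi_y(x)\to0$ as $y\to\infty$, so the missing weight may be put on this limit. Convexity gives $n\|Q\|_\infty\le c^*(K)+o(1)$.

**Part 2.** Here $L\asymp1/n$, and all estimates are uniform over the class. Put $K^*=K+3$ under Assumption 2 and $K^*=4K$ otherwise. Lemma 6 and (1) give
$$\tau':=\tau-8R\ge(2\pi-o(1))\sqrt{n/K^*},\qquad t_k\ge k\tau',\qquad\varepsilon_k\le C_0(k\tau')^{-p}.\tag{4}$$

Choose $T\in[\tau/L,2\tau/L]$ outside the windows. At most $3/L$ windows lie in $[0,T]$, and $\sum1/t_k=\widetilde O(L^{1/2})$ over them. By (11) and (4), the second term in Lemma 5 is $O(L^{(1+3p)/2})+\widetilde O(L^{5/4})$. Since $Q=O(L)$ and $p<1$, (12) yields
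$$\Delta_{n,\mathrm E}\le\sum_{k:\,t_k\le T}\frac{2\|\widehat P_k\|_\infty}{t_k}+o\big(n^{-(1+p)/2}\big).\tag{5}$$

Write $P_k(s)=c_0+c_1s+c_2s^2$ for the polynomial of Lemma 7. Then $|c_0|\le\varepsilon_k$ and
$$\widehat P_k(x)=\{c_0-ic_1x+c_2(1-x^2)\}\varphi(x).$$
Under Assumption 2, $c_1=c_2=0$. In the general case, the terms in $c_1$ and $c_2$ contribute $\widetilde O(L^{3/4})$ to (5), which is negligible if $p<1/2$. In both situations, the main term is at most
$$2\varphi(0)\sum_k\frac{\varepsilon_k}{t_k}\le(1+o(1))\,\Gamma_p(K^*)\,n^{-(1+p)/2}.$$

For $1/2<p<1$, the terms in $c_2$ contribute $\widetilde O(L)$, which is still negligible. By the Cauchy–Schwarz inequality and the parallelogram identity,
$$\begin{aligned}|c_0-ic_1x|^2e^{-x^2}&\le\big(|c_0|^2+\tfrac12|c_1|^2\big)(1+2x^2)e^{-x^2}\\&\le2e^{-1/2}\big(|c_0|^2+\tfrac12|c_1|^2\big)\le2\max_{s=\pm1/\sqrt2}|c_0+c_1s|^2e^{-s^2}.\end{aligned}$$
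By (10), the last maximum is at most $\{(1+o(1))\varepsilon_k+\widetilde O(L^{1/2})\}^2$. The previous bound therefore holds with an extra factor $\sqrt2$. ∎

## Appendix B. Construction of the extremal sums

Fix $K'\in(1,K)$ and $C'\in(0,C_0)$. The sharp constants are obtained by letting $n\to\infty$ first, and then $M\to\infty$, $K'\to K$ and $C'\to C_0$.

Suppose that $K_{4,n}\le K$, that $f$ is integrable, and that $|f(t)|\le e^{-t^2/8}$ on $[0,b/2]$ for some $b\asymp\sqrt n$. Fourier inversion and Lemma 8 then give, uniformly in $x$,
$$F(x)-G(x)=\frac1\pi\sum_{k\ge1}\operatorname{Re}\int_{-b/2}^{b/2}\frac{ie^{-i(kb+s)x}f(kb+s)}{kb+s}\,ds+O(1/n).\tag{6}$$

### B.1 Examples under Assumption 1

We start from a sum of random signs, whose characteristic function has periodic peaks. One further summand prescribes the height, phase and shape of each peak.

Fix an even, nonnegative, $C^\infty$ characteristic function $\chi$ supported in $[-1,1]$, for instance the normalized self-convolution of an even smooth bump. Let $q$ be the corresponding density, which decays rapidly. Fix $u_0\in(0,1)$ with $\chi'(u_0)\ne0$, and set
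$$r(y):=-\frac{\sin(u_0y)}{\chi'(u_0)},\qquad\chi_1(s):=\int e^{isy}r(y)q(y)\,dy=i\,\frac{\chi(s+u_0)-\chi(s-u_0)}{2\chi'(u_0)}.$$
Then $\chi_1$ is supported in $[-2,2]$, $\chi_1(0)=0$ and $\chi_1'(0)=i$.

Given $\beta\in(1/4,1/2)$ and $M\ge1$, put
$$w:=n^{-\beta},\quad N:=\lfloor n/K'\rfloor,\quad v:=(Mn)^{-2},\quad d:=\sqrt{\frac{1-|\chi''(0)|w^2-v}N},\quad b:=\frac\pi d.$$
Take $n$ large enough that $N\le n-2$ and $2/w<b/2$. Let $x_0\in\mathbb R$, and let $A_0,A_1,\delta_1,\dots,\delta_M\ge0$ satisfy
$$2\big(A_0+A_1\|r\|_\infty/w\big)\sum_k\delta_k\le1.\tag{7}$$
The independent summands are:

- $N$ symmetric variables with values $\pm d$;
- $n-N-1$ centered Gaussian variables with equal variances adding up to $v$;
- one variable $Y$ with density
$$\frac1wq\Big(\frac yw\Big)\Big\{1-2\Big(A_0+\frac{A_1}wr\Big(\frac yw\Big)\Big)\sum_{k=1}^M(-1)^{kN}\delta_k\sin\big(kb(y-x_0)\big)\Big\}.$$

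This function is nonnegative by (7), and its Fourier transform equals $\chi(wt)$ on $[-b/2,b/2]$. So it is a density, with $\mathbb EY=\mathbb EY^3=0$, $\mathbb EY^2=|\chi''(0)|w^2$ and $\mathbb EY^4=O(w^4)=o(1/n)$. Consequently,
$$\alpha=0,\qquad nL\to K',\qquad nL_\sigma\to K',\qquad b\sim\pi\sqrt{n/K'},$$
uniformly in $M$, $x_0$, $A_0$, $A_1$ and $(\delta_k)$.

For large $n$, we have $0\le\cos^N(ds)\le e^{-s^2/4}$ on $|s|\le b/2$, and $a_n>1/w$. The function $f$ is real on $[0,b/2]$. It vanishes on $[1/w,b/2]$ and beyond $(M+\frac12)b$. For $1\le k\le M$ and $|s|\le b/2$,
$$f(kb+s)=-i\delta_ke^{ikbx_0}H(s)\cos^N(ds)\,e^{-v(kb+s)^2/2},\qquad H(s):=A_0\chi(ws)+\frac{A_1}w\chi_1(ws).\tag{8}$$
The last exponential is $1+O(1/n)$. Moreover, $|H(s)|\le A_0+CA_1|s|$, and $H(s)\to A_0+iA_1s$ locally uniformly.

**The term of order $1/n$.** Take $\beta=1/3$ and all $\delta_k=0$. Then $f=0$ on $[a_n,\infty)$, so the example is admissible for every $\omega$. By (3) and (14), $n(F-G)\to-K'\varphi'''/12$ uniformly. This gives the term $cK/n$ in Theorem 3, and the *i.n.i.d.* lower bounds of Theorem 4 for $p\ge1$.

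**The term $\mathcal E_\omega$.** Take $K'=(K+1)/2$, $\beta=1/3$ and $(A_0,A_1,x_0)=(1,0,0)$. Put $a=7\sqrt{n/K}$ and $\delta_k=\omega(ka)/4$. Condition (7) holds whenever $\sum_{k\le M}\omega(ka)\le2$.

For $n\ge n_0(K)$ we have $3b/2\le a$. Hence $|f(kb+s)|\le\delta_k\le\omega(kb+s)$, and the example is admissible. As $f$ is real on $[0,b/2]$ and $H\ge0$, inversion and (8) give
$$F(0)-G(0)=-\frac1\pi\int_0^\infty\operatorname{Im}f(t)\frac{dt}t\ge\frac ca\sum_{k=1}^M\frac{\omega(ka)}k.$$

If $\sum_{k\ge1}\omega(ka)\le1$, let $M\to\infty$. Otherwise, take the first $M$ with $\sum_{k\le M}\omega(ka)>1$. This sum is at most $2$, and $1/M\le\sum_{k\le M}\omega(ka)/k$. In both cases $D_n^{\rm inid}\ge c\,\mathcal E_\omega(a)$, which completes Theorem 3.

**Polynomial decay with $p<1$.** Fix $M$, and take $\delta_k=C'(kb)^{-p}$.

- If $p\le1/2$, take $\beta=1/3$ and $(A_0,A_1,x_0)=(1,0,0)$.
- If $p>1/2$, take $\beta\in(1/4,p/2)$ and $(A_0,A_1,x_0)=(e^{1/4}/\sqrt2,\ e^{1/4},\ 1/\sqrt2)$.

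In both cases (7) holds for large $n$, and $\sup_s|A_0+iA_1s|e^{-s^2/2}=1$. By (8),
$$(kb+s)^p|f(kb+s)|\le C'(1+|s|/b)^p|H(s)|\cos^N(ds)\le C'+o(1),$$
so (1) holds for large $n$. Dominated convergence in (6) gives
$$b^{1+p}\{F(x_0)-G(x_0)\}\to2C'(A_0+A_1x_0)\varphi(x_0)\sum_{k=1}^Mk^{-1-p}.$$
The factor $(A_0+A_1x_0)\varphi(x_0)$ equals $\varphi(0)$ in the first case and $\sqrt2\,\varphi(0)$ in the second. This proves the *i.n.i.d.* lower bounds for $p<1$. ∎

### B.2 Examples under Assumption 2

**Polynomial decay with $p<1$.** The perturbation must now be shared among the summands, so we make it infinitely divisible. Put
$$\delta:=C'\big(2\pi\sqrt{n/(K'+3)}\big)^{-p},\qquad\lambda:=\log(1/\delta).$$
Fix $M$. Let $\Pi$ be the real, $1$-periodic, mean-zero trigonometric polynomial of degree $M$ with
$$\int_0^1e^{2\pi iky}\Pi(y)\,dy=2\pi^2k^2-p\log k-\frac{i\pi}2,\qquad1\le k\le M.$$
For large $n$, $\lambda+\Pi\ge0$. Hence
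$$\Lambda(u):=-\frac{u^2}2+\int_0^1(e^{iuy}-1)\big(\lambda+\Pi(y)\big)\,dy$$
is the exponent of an infinitely divisible law. It satisfies $|\Lambda'(u)|\le|u|+\lambda$ and
$$e^{\Lambda(2\pi k)}=\begin{cases}-i\delta k^{-p}&\text{if }1\le k\le M,\\ \delta e^{-2\pi^2k^2}&\text{if }k>M.\end{cases}\tag{9}$$

Let $V_j$ have characteristic function $e^{\Lambda/n}$. Let $\xi_j$ be Bernoulli with variance $1/(K'+3)$, hence with kurtosis $K'$, and let $f_\xi$ be its characteristic function. All these variables are independent. Set
$$X_j:=\frac{\xi_j+V_j-m}B,\qquad m:=\mathbb E(\xi_1+V_1),\qquad B^2:=n\operatorname{Var}(\xi_1+V_1).$$
The first four cumulants of $V_j$ are $O(\log n/n)$. Thus $B^2\sim n/(K'+3)$ and $K_{4,n}\to K'$. With $b:=2\pi B$ and $x_n:=(\lceil nm\rceil-nm)/B\to0$, we have $\delta b^p\to C'$ and
$$e^{-ikbx_n}f(kb+s)=\big[e^{-isnm/B}f_\xi(s/B)^n\big]\,e^{\Lambda(2\pi k+s/B)}.$$

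The bracket tends to $e^{-s^2/2}$ by the central limit theorem. For large $n$, its modulus is at most $e^{-s^2/8}$ on $|s|\le b/2$, because $|f_\xi(u)|^2=1-4\sin^2(u/2)/(K'+3)$. In particular, $|f(t)|\le e^{-t^2/8}$ on $[0,b/2]$.

For $k\ge1$ and $|s|\le b/2$, with $\eta:=(3\pi+\lambda)/B\to0$,
$$|\Lambda(2\pi k+s/B)-\Lambda(2\pi k)|\le\eta k|s|\le4\eta^2k^2+s^2/16.$$
Together with (9), this gives
$$|f(kb+s)|\le(1+o(1))\,\delta k^{-p}e^{-s^2/16}$$
uniformly in $k$ and $s$. So (1) holds for large $n$, and dominated convergence applies in (6). The terms with $k>M$ have limit zero, since $e^{\Lambda(2\pi k)}$ is then real. Therefore
$$b^{1+p}\{F(x_n)-G(x_n)\}\to\sqrt{2/\pi}\;C'\sum_{k=1}^Mk^{-1-p},$$
which is the required lower bound. In this example, $\kappa_n^n\le2\delta$, while $\Delta_{n,\mathrm E}$ is of order $\delta/\sqrt n\gg1/n$. This justifies the comment after Corollary 2.

**The term of order $1/n$.** Let $X_j$ be the standardization of $U_j+n^{-1/4}N_j$, where the $N_j$ are independent standard Gaussian variables. The $U_j$ are *i.i.d.*, independent of the $N_j$, and of one of two types:

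- a centered two-point variable with variance $1$ and kurtosis $K'$, hence squared skewness $K'-1$;
- a symmetric sign plus an independent term $y\sqrt n\,(I_j-\mathbb EI_j)$, where $y\ne0$ and $I_j$ is Bernoulli with mean $(K'-1)/(y^4n^2)$.

In both cases $K_{4,n}\to K'$, and $|f(t)|\le\exp(-t^2/(4\sqrt n))$ for large $n$. For $t\ge a_n\ge\sqrt{n/K}$, this is at most $\exp(-t/(4\sqrt K))$. So (1) holds for any fixed $p$ and large $n$, and (3) gives $\|F-G-Q\|_\infty=o(1/n)$.

By (13), $24nQ$ converges pointwise to $(K'-1)\psi_*-2\varphi'''$ for the first type, and to $(K'-1)\psi_y-2\varphi'''$ for the second. Continuity covers $y=0$. Hence $\liminf nD_n^{\rm iid}\ge c^*(K)>0$ for every $p$, which completes Theorem 4. ∎

## Appendix C. Technical lemmas

Throughout, Assumption 1 holds and $L$ is small.

### C.1 Location of the peaks

Let $(X_j')$ be an independent copy of $(X_j)$. Let $\nu$ be half the sum of the laws of the $X_j-X_j'$, so that $\int y^2d\nu=1$. Define $\rho\ge0$ and $\tau$ by
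$$\rho(t)^2:=\sum_j\big(1-|f_j(t)|^2\big)=\int|e^{ity}-1|^2\,d\nu(y),\qquad\tau:=\frac{2\pi}{\int|y|^3\,d\nu}.$$
Then $|f|\le e^{-\rho^2/2}$, $\rho(t)\le|t|$, and $\rho(t\pm t')\le\rho(t)+\rho(t')$. The next proof combines a convexity argument of Prawitz (see Shevtsova, 2012) with subadditivity, used as in Halász (1977).

**Lemma 6.** *We have $\tau\ge2\pi/\sqrt{L+3L_\sigma}$, $a_n\le0.65\tau$, and $|f(t)|\le e^{-t^2/8}$ on $[0,\tau/2]$. There is a finite (possibly empty) or infinite sequence $0<t_1<t_2<\cdots$ of local minimizers of $\rho$, with $\rho(t_k)\le R$, such that the windows $W_k=[t_k-4R,t_k+4R]$ satisfy:*

1. *$\min W_k\ge k(\tau-8R)\ge a_n$;*
2. *distinct windows are at least $\tau-16R>a_n$ apart;*
3. *$|f(t)|\le L^4$ for all $t>4R$ outside the windows.*

*Proof.* The Cauchy–Schwarz inequality gives $(\int|y|^3d\nu)^2\le\int y^4d\nu=L+3L_\sigma$. The inequality $|x-x'|^3\le(x-x')^2(|x|+|x'|)$ gives $\int|y|^3d\nu\le\widetilde K_{3,n}/\sqrt n$. These prove the first two claims.

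For real $u$, $|e^{iu}-1|\ge|u|(1-|u|/2\pi)_+$. Jensen's inequality for the probability measure $y^2\nu(dy)$ then yields
$$\rho(t)\ge|t|\,(1-|t|/\tau)_+,$$
and the third claim follows.

Let $A:=\{t\ge0:\rho(t)\le R\}$. For $t\ge0$ outside $A$, we have $|f(t)|\le e^{-R^2/2}=L^4$. If two points of $A$ are at distance $z\le\tau$, then $z(\tau-z)/\tau\le2R$. Hence $z\le4R$ or $z\ge\tau-4R$.

Set $z_0:=0$ and $z_k:=\min(A\cap[z_{k-1}+\tau/2,\infty))$ for as long as this set is nonempty. Then $z_k-z_{k-1}\ge\tau-4R$ and $A\subset\bigcup_{k\ge0}[z_k,z_k+4R]$. For $k\ge1$, let $t_k$ minimize $\rho$ on $[z_k,z_k+4R]$. Since $\rho>R$ just outside this interval, $t_k$ is a local minimizer on $\mathbb R$. Properties 1–3 follow. ∎

### C.2 Shape of the peaks

For a polynomial $P$, put $\widehat P(x):=\frac1{2\pi}\int P(s)e^{-s^2/2-isx}ds$. The device of setting aside the few summands with a small characteristic function is taken from Dolgopyat and Hafouta (2022).

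**Lemma 7.** *For each $k$ there is a polynomial $P_k(s)=c_0+c_1s+c_2s^2$, with $c_0=f(t_k)$, $c_1=\widetilde O(L^{1/4})$ and $c_2=\widetilde O(L^{1/2})$, such that*
$$f(t_k+s)=P_k(s)e^{-s^2/2}+\widetilde O(L^{1/4})\varepsilon_k+\widetilde O(L^{3/4}),\qquad|s|\le4R.\tag{10}$$
*Under Assumption 2, $c_1=c_2=0$. Moreover,*
$$\int_{W_k}|f|\le C\varepsilon_k+\widetilde O(L^{3/4}),\tag{11}$$
*and, uniformly in $x$,*
$$\frac1\pi\int_{W_k}e^{-itx}f(t)\frac{dt}t=\frac{e^{-it_kx}}{t_k}\Big\{2\widehat P_k(x)+\widetilde O(L^{1/4})\varepsilon_k+\widetilde O(L^{3/4})\Big\}.\tag{12}$$

*Proof.* Write $\eta_j(t):=1-|f_j(t)|^2$ and $J:=\{j:\eta_j(t_k)>1/2\}$, so that $|J|\le2R^2$. Under Assumption 2, $\eta_j(t_k)\le R^2/n\le R^2L$, and $J$ is empty.

Since $|f_j'|\le\sigma_j\le L^{1/4}$, we have $|f_j|\ge1/2$ on $W_k$ for $j\notin J$. Thus $h:=\sum_{j\notin J}\log f_j$ is well defined on $W_k$, using continuous branches.

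*First derivative of $h$.* In this step all functions are evaluated at $t_k$. Using $f_j'/f_j=f_j'\overline{f_j}/(1-\eta_j)$ for $j\notin J$, and $1\le2\eta_j$ for $j\in J$,
$$\Big|h'-\sum_{j=1}^nf_j'\overline{f_j}\Big|\le2\sum_{j=1}^n\sigma_j\eta_j\le2L^{1/4}R^2.$$
The real part of $\sum_jf_j'\overline{f_j}$ is $-(\rho^2)'/2=0$. Because $\mathbb EX_j=0$, its imaginary part is $-\sum_j\mathbb E[X_jU_j]$, where $U_j:=1-\cos(t_k(X_j-X_j'))$. As $0\le U_j\le2$ and $\sum_j\mathbb EU_j\le R^2$, Hölder's inequality bounds this by $CL^{1/4}R^{3/2}$. Hence $h'(t_k)=\widetilde O(L^{1/4})$.

*Second derivative of $h$.* The variable $e^{itX_j}-f_j(t)$ has squared $L^2$ norm $\eta_j(t)$. Pairing it with $X_j$ and $X_j^2$ gives
$$|f_j'|^2\le\sigma_j^2\eta_j\le(\eta_j\mathbb EX_j^4)^{1/2},\qquad|f_j''+\sigma_j^2f_j|\le(\eta_j\mathbb EX_j^4)^{1/2}.$$
On $W_k$ we have $\rho\le5R$, and so
$$|h''+1|\le6\sum_j(\eta_j\mathbb EX_j^4)^{1/2}+\sum_{j\in J}\sigma_j^2\le30R\sqrt L+2R^2\sqrt L.$$
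It follows that $h(t_k+s)=h(t_k)-s^2/2+\widetilde O(L^{1/4})$ for $|s|\le4R$.

*The remaining factors.* The sum $Y:=\sum_{j\in J}X_j$ has $L^4$ norm at most $2R^2L^{1/4}$. Its characteristic function therefore satisfies $f_Y^{(l)}=\widetilde O(L^{l/4})$ for $l\le3$. Let $P_k$ be the Taylor polynomial of degree two of $s\mapsto e^{h(t_k)}f_Y(t_k+s)$. Since $f=e^hf_Y$ and $|e^h|\le1$,
$$f(t_k+s)\{1+\widetilde O(L^{1/4})\}=e^{-s^2/2}\{P_k(s)+\widetilde O(L^{3/4})\},$$
which is (10).

Evaluating (10) at $s=0,\pm1$ bounds the coefficients of $P_k$ by $C\varepsilon_k+\widetilde O(L^{3/4})$. Integrating (10) then gives (11). For (12), note also that $t_k/t=1+\widetilde O(L^{1/2})$ on $W_k$, and that $\int_{|s|>4R}|P_k(s)|e^{-s^2/2}ds=O(L)$. ∎

### C.3 Contribution of the origin

Define
$$24\,Q(x):=\sum_j\mathbb E\big[X_j^4\psi_{X_j}(x)\big]-3L_\sigma\varphi'''(x)+\frac{\alpha^2}3\varphi^{(5)}(x).\tag{13}$$
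Replacing $\psi_{X_j}$ by $\psi_0=\varphi'''$ would give the usual second Edgeworth term. That replacement is not uniformly valid under four moments, since rare values of order one may carry a fixed share of $L$.

**Lemma 8.** *Uniformly in $x$,*
$$\frac1\pi\int_0^{4R}\operatorname{Re}\big(ie^{-itx}(f-g)(t)\big)\frac{dt}t=Q(x)+O(L^{5/4}).$$
*The variables $Z_j:=X_j^2-\sigma_j^2-\alpha X_j$ satisfy $\sum_j\mathbb EZ_j^2=L-L_\sigma-\alpha^2$, and*
$$24\,Q=-2L_\sigma\varphi'''+\alpha^2\psi_*+\sum_j\mathbb E\big[Z_j^2\psi_{X_j}\big]+O(L^{5/4}).\tag{14}$$
*Every $\psi\in\mathcal F$ has $\|\psi\|_\infty\le\mu$, and $\|Q\|_\infty\le\frac\mu{24}(L+L_\sigma)+CL^{5/4}$.*

*Proof.* Let $\Theta$ have density $4(1-u)^3$ on $[0,1]$ and be independent of the summands, so that $\psi_y(x)=\mathbb E\varphi'''(x-\Theta y)$. Taylor's formula gives
$$f_j(t)-1=-\frac{\sigma_j^2t^2}2-\frac{it^3\mathbb EX_j^3}6+\frac{t^4}{24}\mathbb E\big[X_j^4e^{it\Theta X_j}\big].$$
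For $|t|\le4R$, we have $L^{1/4}|t|\le1$ and $|f_j-1|\le\sigma_j^2t^2/2$. Therefore
$$\log f_j(t)=f_j(t)-1-\frac{\sigma_j^4t^4}8+O\big((\mathbb EX_j^4)^{5/4}|t|^5\big).$$
Sum over $j$ and exponentiate, using $\sum_j(\mathbb EX_j^4)^{5/4}\le L^{5/4}$ and $|\alpha|\le\sqrt L$:
$$e^{t^2/2}(f-g)(t)=\frac{t^4}{24}\sum_j\mathbb E\big[X_j^4e^{it\Theta X_j}\big]-\frac{L_\sigma t^4}8-\frac{\alpha^2t^6}{72}+O\big(L^{5/4}(|t|^5+|t|^9)\big).$$
The first claim now follows from the identity
$$\frac1\pi\int_0^\infty\operatorname{Re}\big(ie^{-itx}(-it)^le^{-t^2/2}\big)\frac{dt}t=\varphi^{(l-1)}(x),\qquad l=4,6,$$
in which the range $t>4R$ contributes $O(L)$.

The formula for $\sum_j\mathbb EZ_j^2$ follows by expanding the squares, as in the proof of Pearson's inequality between skewness and kurtosis. Next,
$$|X_j^4-Z_j^2|\le2X_j^2\big(\sigma_j^2+|\alpha X_j|\big)+2\sigma_j^4+2\alpha^2X_j^2,$$
so $\sum_j\mathbb E[|X_j^4-Z_j^2|\,|X_j|]\le CL^{5/4}$. Since $\|\psi_y-\varphi'''\|_\infty\le C|y|$,
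$$\sum_j\mathbb E\big[(X_j^4-Z_j^2)\psi_{X_j}\big]=(L_\sigma+\alpha^2)\varphi'''+O(L^{5/4}),$$
which proves (14).

Finally, $\|\psi_y\|_\infty\le\mu$ because $\psi_y$ is an average of translates of $\varphi'''$. Fourier inversion gives
$$\|\psi_*\|_\infty\le\frac1\pi\int_0^\infty t^3\Big|1-\frac{t^2}3\Big|e^{-t^2/2}dt=\frac{2(14e^{-3/2}-1)}{3\pi}<0.46<\mu.$$
The absolute weights in (14) add up to $2L_\sigma+\alpha^2+(L-L_\sigma-\alpha^2)=L+L_\sigma$, which gives the bound on $Q$. ∎
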